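# TWO KINDS OF GENERIC CONTINUOUS GAME: ODDNESS FOR THE BROWNIAN SHEET, INFINITE SUPPORT FOR FRACTIONAL BROWNIAN PAYOFFS

Claude

*Autonomous unpublished manuscript*

Perturb the payoffs of a smooth $N$-person game on a product of cubes, $N\ge2$, by independent Gaussian fields. If these are Brownian sheets, we prove that almost surely the mixed equilibria are finite and odd in number, and all have finite support. If they are Lévy fractional Brownian fields, of any Hurst index in $(0,1)$, we prove that almost surely no equilibrium has finite support. The first result is a case of an oddness theorem for infinite-dimensional variational inequalities and complementarity problems whose data are continuous Gaussian fields with product covariance.

## 1

Let $T$ be a compact metric space. Given a map $F$ from the non-negative measures on $T$ to $C(T)$, the complementarity problem asks for a measure $\mu$ with

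$$\mu\ge0,\qquad F(\mu)\ge0,\qquad \int F(\mu)\,d\mu=0. \tag{1}$$

The mixed equilibria of a continuous game on $T_1\times\dots\times T_N$, which exist by [6], obey conditions of the same form.

For finite $T$, Saigal and Simon [14] showed that a generic $C^1$ problem has a discrete solution set, and an odd number of solutions under Karamardian's existence condition. Wilson [18] and Harsanyi [9] proved oddness for almost all finite games. For infinite strategy sets, Dubey [5] and Bich and Fixary [3] obtained finiteness or oddness for pure equilibria with smooth or polynomial payoffs. There the unknown is still finite-dimensional. Games of finite rank have a finitely supported mixed equilibrium [16], while specially constructed games have none [7].

We ask what happens for almost all data when the unknown is a measure. The two classical extensions of Brownian motion to several parameters turn out to give opposite answers.

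In Sections 2 and 3 we treat independent payoffs whose covariance is a product of non-degenerate covariances of continuous Gaussian processes, one on each $T_i$. Almost surely the equilibria are finite and odd in number, each has index $\pm1$, and each admits only finitely many pure best replies. The corresponding result for (1) also holds. The payoffs may be nowhere differentiable, and Smale's form of Sard's theorem [15] is not available.

In Section 4 we treat independent isotropic fractional Brownian payoffs. Almost surely there is then no finitely supported equilibrium at all.

Our methods owe much to Tsirel'son [17], who studied the maximizer of a white noise minus a quadratic on a convex set and the dimension of its face. We also use the Kac–Rice method [2], Robinson's normal map [13] and, as in [14], the fixed point index.

## 2

This section sets up the problem and proves estimates for its finite-dimensional approximations that do not depend on the dimension.

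Let $g$ be the isonormal process (white noise) of a separable Hilbert space. Put $w(A)=\mathbb E\sup_{a\in A}g(a)$ and $\operatorname{rad}A=\sup_{a\in A}|a|$. A compact set on which $g$ has a continuous version is a *GC-set*. Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$. We use the following facts; see [4, 10], and [11, 17] for (G.4).

(G.1) If the increments of one centred Gaussian process have variances at most those of another, its expected supremum is no larger. On a compact metric space it has a continuous version if the other has. In particular, $w(\psi(A))\le Lw(A)$ for $L$-Lipschitz $\psi$.

(G.2) (Chevet) $w(\{a\otimes b:a\in A,\ b\in B\})\le w(A)\operatorname{rad}B+w(B)\operatorname{rad}A$.

(G.3) The supremum of a bounded centred Gaussian process with variances at most $v^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/2v^2}$.

(G.4) For bounded $A\subset\mathbf R^n$,
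$$\int\sup_{a\in A}\varphi_1(z-a)\,dz=\mathbb E\exp\sup_{a\in A}\big(g(a)-|a|^2/2\big)\le e^{w(A)}.$$

(G.5) If $K$ is a GC-set and finite rank orthogonal projections $P_m$ increase to $I$, then $w(P_m^\perp K)\to0$.

Our hypothesis in this section and the next is the following.

**(H)** $K=K_1\times\dots\times K_N$, where $K_i$ is a non-empty convex GC-set in a separable Hilbert space $H_i$. On a neighbourhood of $K$ in $H=\bigoplus H_i$ we are given a $C^1$ map $f$ into $H$, and $C^2$ maps $\psi_i$ into the unit spheres of separable Hilbert spaces $H_i'$. The $G_i$ are independent isonormal processes on $H_i\otimes H_i'$, and
$$F(x)(u)=\langle f(x),u\rangle+\sum_iG_i(u_i\otimes\psi_i(x)).$$

We study the variational inequality

$$x\in K,\qquad F(x)(v-x)\ge0\quad\text{for all }v\in K. \tag{2}$$

After translating and restricting, we may assume that $0\in K$ and that the span of $K$ is dense. Let $W=\max(1,w(K))$, and let $L$ bound $f,Df,D\psi_i,D^2\psi_i$ on $K$. Constants $C,c>0$ depend only on the data in (H), unless a subscript indicates otherwise.

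Choose increasing products of polytopes $K^m\subset K$, containing $0$ and with dense union. Let $P_m$ be the projection onto $H^m=\operatorname{span}K^m$. Let $\mathcal A\supset H$ be the Banach space of continuous affine functions on $K$ vanishing at $0$. By (G.1), $P_mF$ is continuous. By (G.2) and (G.5), $P_mF$ converges uniformly in mean. Thus $F$ is a random element of $C(K,\mathcal A)$. The events considered below are projections of Borel sets, hence measurable.

For $\eta\in\mathcal A$, let $\Pi_\lambda\eta$ be the maximizer of $\eta(v)-\lambda|v|^2/2$ on $K$. It is continuous in $\eta$ and $1/\lambda$-Lipschitz along $H$. Define $\Pi^m_\lambda$ in the same way on $K^m$.

**Definition 2.1.** A point $x$ of $K^m$ (or of $K$) is an *$r$-solution* on that set if, for all $v$ in the set,
$$e_x(v)\equiv F(x)(v-x)+|v-x|^2/2+r^2\ge0.$$
For an $r$-solution on $K^m$, put
$$\rho(v)=e_x(v)/\lambda+|v-x|^2,\qquad S_\lambda(x)=\{v\in K^m:\rho(v)\le r^2\}.$$
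For a set $S$, let $\omega(S)$ be the supremum of $(F(a)-F(a'))(v-v')$ over $a,a',v,v'\in S$. We call $x$ *$\lambda$-tame* if
$$w(S_\lambda(x))\le\lambda^{3/4}r\quad\text{and}\quad\omega(S_\lambda(x))\le\lambda r^2/8.$$

The set $S_\lambda(x)$ is convex, lies within $r$ of $x$, and increases with $\lambda$.

For the next two lemmas fix $m$, and regard $F(x)$ and $f(x)$ as vectors of $H^m$ by projection. Assume that $\lambda$ exceeds a large constant and that $\lambda^{3/4}r\le2W$. Then $r$, $\lambda r^2$ and $8\lambda^{1/4}r$ are at most $1$. Put
$$\delta=r/(8\lambda^{3/4}),\qquad s=\lambda\delta,\qquad\sigma^2=1+s^2.$$

For $z\in H^m$ write $y=\Pi^m_\lambda z$ and $\nu=z-\lambda y$, so that $\nu$ is an outward normal at $y$. Let $k(z)$ be the dimension of the smallest face of $K^m$ containing $y$. Put
$$\Phi(z)=\langle z,y\rangle-\lambda|y|^2/2,\qquad S'(z)=\{v\in K^m:\langle z,v\rangle-\lambda|v|^2/2\ge\Phi(z)-2\lambda r^2\}.$$
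The last inequality says that $\langle\nu,y-v\rangle+\lambda|v-y|^2/2\le2\lambda r^2$.

Define a measure on pairs $(z,F)$ by
$$\mathbf M(B)=\int\mathbb E\big[1_B(z,F)\,\varphi_s(\nu+F(y))\big]\,dz .$$
Under $\mathbf M$, $z$ has density $\varphi_\sigma(\nu+f(y))$. Given $z$, the field is conditioned on $P_mF(y)+sg=-\nu$, where $g$ is an independent standard normal vector of $H^m$. It therefore has the law of the field with components

$$F_i(x)-\sigma^{-2}\langle\psi_i(x),\psi_i(y)\rangle\,(P_mF(y)+sg+\nu)_i. \tag{3}$$

Integrate over each face and its normal cone. This shows that inserting a factor $t^{k(z)}$ in the total mass has the same effect as replacing $\lambda$ by $t\lambda$, with $\sigma$ fixed. Then (G.4), applied to $\{(t\lambda v-f(v))/\sigma:v\in K^m\}$, gives

$$\int t^{k(z)}\varphi_\sigma(\nu+f(y))\,dz\le e^{(t\lambda+L)W}\qquad(t>0). \tag{4}$$

This holds for every $\sigma\ge1$ and every $L$-Lipschitz $f$.

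Say that $B$ *captures* $x$ if $(z,F)\in B$ for every $z$ such that $|y-x|\le r$ and $S_\lambda(x)\subset S'(z)$.

**Lemma 2.2.** Let $B$ be Borel. Let $n$ be the largest number of $\lambda$-tame $r$-solutions on $K^m$ that are captured by $B$ and are pairwise more than $2r$ apart. Then $\mathbb En\le e^{17\lambda^{3/2}}\mathbf M(B)^{1/2}$.

*Proof.* Let $x$ be such a point and $S=S_\lambda(x)$. Consider the points $a=x+\delta g$ for which the oscillation of $\delta\langle g,\cdot\rangle$ on $S$ is at most $r^2/2$. Since $2\delta w(S)\le r^2/4$, they carry at least half the mass of $\varphi_\delta(x-a)\,da$.

For such an $a$, let $y$ solve the variational inequality on $S$ for the map $v\mapsto F(v)+\lambda(v-a)$. Testing it at $x$ gives
$$\delta\langle g,y-x\rangle\ge\lambda^{-1}F(x)(y-x)+|y-x|^2-r^2/8\ge\rho(y)-r^2/4 .$$
Thus $\rho(y)<r^2$, and $y$ solves the inequality on all of $K^m$. That is, $y=\Pi^m_\lambda z$ for $z=\lambda a-F(y)$. The same estimate gives $|y-a|^2\le|x-a|^2+r^2/2$, so
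$$\varphi_\delta(y-a)\ge e^{-16\lambda^{3/2}}\varphi_\delta(x-a).$$
For $v\in S$, the quantity $\Phi(z)-\langle z,v\rangle+\lambda|v|^2/2$ equals
$$F(y)(v-y)+\lambda\delta\langle g,y-v\rangle+\tfrac\lambda2\big(|v-x|^2-|y-x|^2\big).$$
Replacing $F(y)$ by $F(x)$ bounds this by $\lambda r^2/8+\lambda r^2/2+\lambda r^2+r^2\le2\lambda r^2$. Hence $S\subset S'(z)$ and $(z,F)\in B$.

Points $x$ more than $2r$ apart give different $z$ for the same $a$. The area formula for the locally Lipschitz map $z\mapsto a=(z+F(y))/\lambda$ now yields
$$\tfrac n2e^{-16\lambda^{3/2}}\le\int1_B\,J\,\varphi_s(\nu+F(y))\,dz .$$
Here $J=|\det(I+A/\lambda)|$, and $A$ is the compression of $DF(y)$ to the face of $y$, of order $k=k(z)$. By the Cauchy–Schwarz inequality, it remains to show that $\int J^2d\mathbf M\le e^{C\lambda}$.

Since $|\psi_i|=1$, $DF(y)$ is independent of $F(y)$ for fixed $y$. In an orthonormal basis adapted to the product, the rows of $A$ are independent. Their means have norm at most $L$ and their entries have variance at most $L^2$. Hadamard's inequality bounds the conditional mean of $J^2$ by
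$$(4+kL^2/\lambda^2)^k\le8^k+(2kL^2/\lambda^2)^k.$$
Taking $t=j/(\lambda W)$ in (4) gives $\mathbf M(k=j)\le e^{LW}(e\lambda W/j)^j$ for $j\ge1$. Therefore
$$\int J^2d\mathbf M\le e^{(8\lambda+L)W}+e^{LW}\sum_{j\ge1}(2eL^2W/\lambda)^j\le e^{C\lambda}.\qquad\square$$

**Lemma 2.3.** The set where $w(S'(z))>\lambda^{3/4}r/2$ or $\omega(S'(z))>\lambda r^2/16$ has $\mathbf M$-measure at most $e^{-36\lambda^{3/2}}$.

*Proof.* (i) *The width.* First let $f=0$. Put $t=8\lambda^{1/4}r$ and $\bar k(z)=\mathbb E\,k(z+t\sqrt\theta g)$, with $\theta$ uniform on $[0,1]$. Since $\nabla\Phi$ is Lipschitz and $\Delta\Phi=k/\lambda$ almost everywhere,
$$\frac{t^2\bar k(z)}{2\lambda}=\mathbb E\Phi(z+tg)-\Phi(z)\ge t\,w(S'(z))-2\lambda r^2 .$$
So $w(S'(z))>\lambda^{3/4}r/2$ forces $\bar k(z)>\lambda^{3/2}/16$.

Note that $\varphi_\tau(\nu)=\varphi_\tau(z)e^{\lambda\Phi(z)/\tau^2}$ for every $\tau$, and that $\Phi$ is convex. Let $b=1280$. By Jensen's inequality, $\int e^{b\bar k}d\mathbf M$ is at most the supremum, over $\sigma^2\le\tau^2\le\sigma^2+t^2$, of
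$$\int e^{bk+\lambda\Phi/\sigma^2}\varphi_\tau(z)\,dz\le\Big(\int e^{2bk}\varphi_\tau(\nu)\,dz\Big)^{1/2}\Big(\mathbb Ee^{\gamma\lambda\Phi(\tau g)}\Big)^{1/2},$$
where $\gamma=2/\sigma^2-1/\tau^2$. The first factor is at most $e^{C\lambda}$ by (4). We have $0\le\gamma\tau^2-1\le2t^2$. Hence (G.4) for the set $\gamma\lambda\tau K^m$ bounds the second factor by $\exp(C\lambda+C\lambda^2t^2)$, and $\lambda^2t^2\le256W^2\lambda$. Thus the measure in question is at most $\exp(C\lambda-80\lambda^{3/2})$.

For general $f$, use the identity
$$\varphi_\sigma(\nu+f)^2=\varphi_\sigma(\nu)\,\varphi_\sigma(\nu+2f)\,e^{|f|^2/\sigma^2}.$$
The Cauchy–Schwarz inequality and (4) give the bound $\exp(C\lambda-40\lambda^{3/2})$.

(ii) *The oscillation.* Fix $z$ with $w(S'(z))\le\lambda^{3/4}r/2$. For $v\in S'(z)$ we have
$$|v-y|\le2r,\qquad0\le1-\langle\psi_i(v),\psi_i(y)\rangle\le2L^2r^2,\qquad0\le\langle\nu_i,y_i-v_i\rangle\le2\lambda r^2 .$$
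By (3), the process defining $\omega(S'(z))$ therefore has conditional mean at most $Cr^2$. Conditioning reduces covariances. So its centred part has variances at most $Cr^4$ and, by (G.1) and (G.2), expected supremum at most $C\lambda^{3/4}r^2$. By (G.3), $\omega(S'(z))>\lambda r^2/16$ has conditional probability at most $e^{-c\lambda^2}$. The total mass of $\mathbf M$ is at most $e^{C\lambda}$, and the lemma follows. $\square$

**Lemma 2.4.** For each $p>0$ there are $\Lambda$ and $r_0>0$ with the following property. For all $r<r_0$ and all $m$, with probability at least $1-p$, every $r$-solution on $K^m$ is $\Lambda$-tame.

*Proof.* Take $\Lambda$ large and $r<W\Lambda^{-3/4}$. Let $\lambda_*$ be the least number $2^j\Lambda$ with $\lambda_*^{3/4}r\ge W$. The width condition at $\lambda_*$ is automatic. By (G.2), the supremum of $\omega(S)$ over all sets of diameter at most $2r$ has mean at most $Cr$. So all $r$-solutions are $\lambda_*$-tame, except with probability $C/(\lambda_*r)\le Cr^{1/3}$.

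An $r$-solution that is $\lambda_*$-tame but not $\Lambda$-tame is $\lambda$-tame but not $\lambda/2$-tame for some $\lambda=2^j\Lambda\le\lambda_*$. Since $S_{\lambda/2}(x)\subset S_\lambda(x)$, the set of Lemma 2.3 captures it. By Lemma 2.2, such a point exists with probability at most $e^{-\lambda^{3/2}}$. Now sum over $j$. $\square$

## 3

We now pass to the limit and prove the oddness theorem. We need these properties of the fixed point index [8].

(I.1) If a continuous self-map of $K$ has finitely many fixed points, their indices add up to $1$.

(I.2) The index over a relatively open set is unchanged by homotopies without fixed points on its boundary.

(I.3) Corresponding isolated fixed points of $a\circ b$ and $b\circ a$ have equal indices.

(I.4) In $\mathbf R^n$, a fixed point at which a continuous map has a derivative without the eigenvalue $1$ is isolated and has index $\pm1$.

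The solutions of (2) are the fixed points of $x\mapsto\Pi_\lambda(\lambda x-F(x))$. This defines the *index* of an isolated solution. By (I.2) it does not depend on $\lambda$.

Fix $p>0$, take $\Lambda$ from Lemma 2.4, and write $\Pi=\Pi_\Lambda$. Let $n_r(F)$ be the largest number of $r$-solutions on $K$ that are pairwise more than $4r$ apart.

**Lemma 3.1.** There is an $M$ such that $\mathbb P(n_r\ge M)\le2p$ for all small $r$.

*Proof.* If $n_r\ge M$, then for all large $m$ there are $M$ points of $K^m$, more than $4r$ apart, that are $2r$-solutions on $K^m$. For each $m$ this has probability at most $p+C_\Lambda/M$, by Lemmas 2.2 and 2.4. Apply Fatou's lemma. $\square$

The next lemma compares the solutions of (2) with one planted solution. Let $\zeta\in\mathcal A$ be a white noise independent of the $G_i$. Put

$$y=\Pi\zeta,\qquad\eta=F(y)+\zeta-\Lambda y,\qquad\hat F_i(x)=F_i(x)-\langle\psi_i(x),\psi_i(y)\rangle\eta_i. \tag{5}$$

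Then $\hat F(y)=\Lambda y-\zeta$, so $y$ solves (2) for $\hat F$. Let $\mathbf Q$ be the law of $(y,\hat F)$.

**Lemma 3.2.** For every Borel set $B\subset K\times C(K,\mathcal A)$,
$$\mathbb P\big((x,F)\in B\text{ for some solution }x\text{ of (2)}\big)\le p+C_\Lambda\mathbf Q(B)^{1/4}.$$

*Proof.* By measurable selection of $x$ and inner regularity of the law of $(x,F)$, we may assume that $B$ is compact. Let $B_r$ consist of the pairs $(v,F)$ such that $(x,F)\in B$ for some $x$ within $2r$ of $v$. These closed sets decrease to $B$.

Choose $m=m(r)\ge1/r$ so large that, with probability at least $1-r$, every solution lies within $r$ of an $r$-solution on $K^m$. By Lemmas 2.2 and 2.4, the probability to be estimated is at most
$$r+p+C_\Lambda\,\mathbf M\big((\Pi^m_\Lambda z,F)\in B_r\big)^{1/2}.$$

Let $\mathbf Q_r$ be the probability under which $z$ has density $\varphi_\sigma$ and the field has the conditional law (3). The density of $\mathbf M$ with respect to $\mathbf Q_r$ is
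$$\exp\big(\sigma^{-2}(\langle z,b\rangle-|b|^2/2)\big),\qquad b=\Lambda\Pi^m_\Lambda z-P_mf(\Pi^m_\Lambda z).$$
Its $L^2$-norm is at most $C_\Lambda$ by (G.4). So $\mathbf M(\cdot)\le C_\Lambda\mathbf Q_r(\cdot)^{1/2}$.

Realize $z$ as $\sigma P_m\zeta$ and let $r\to0$. By (G.5), $\Pi^m_\Lambda z$ and the field (3) converge in probability to $y$ and $\hat F$. The portmanteau theorem gives $\limsup\mathbf Q_r((\Pi^m_\Lambda z,F)\in B_r)\le\mathbf Q(B)$. $\square$

It remains to study the planted solution, which we do by magnifying the problem at $y$. For $y+ru$ and $y+rv$ in $K$, put
$$\Gamma_r(u)=r^{-1}\hat F(y)(u)+\Lambda|u|^2/2,\qquad\beta_r(u,v)=\Lambda\langle u,v\rangle-r^{-1}\big(\hat F(y+ru)-\hat F(y)\big)(v).$$
Set $\Gamma_r=+\infty$ elsewhere. Then $\Gamma_r$ is convex, $\Gamma_r(0)=0$, and $\Gamma_r(u)\ge\Lambda|u|^2/2$. Write $\Phi(\zeta)$ for the maximum defining $\Pi\zeta$. The conjugate of $\Gamma_r$ is
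$$\Gamma_r^*(h)=r^{-2}\big(\Phi(\zeta+rh)-\Phi(\zeta)-rh(y)\big).$$

By Rademacher's theorem, almost surely each map $h\mapsto P_m\Pi(\zeta+h)$ on $H^m$ is differentiable at $0$. The derivatives are the compressions of one symmetric operator $D$ with $0\le D\le1/\Lambda$. The gradients of the $\Gamma_r^*$ on $H$ are $1/\Lambda$-Lipschitz and vanish at $0$. Consequently

$$\Gamma_r^*(h)\to\langle Dh,h\rangle/2\qquad(r\to0,\ h\in H). \tag{6}$$

**Lemma 3.3.** Almost surely the face $\{x\in K:\hat F(y)(x-y)=0\}$ is finite-dimensional.

*Proof.* Gaussian integration by parts gives $\mathbb E\operatorname{tr}P_mDP_m=\mathbb E\langle P_m\zeta,y\rangle\le W$. So $D$ has finite trace. If $x$ is in the face and $v=x-y$, then $\Gamma_r(v)=\Lambda|v|^2/2$ for $r\le1$. Hence $\Gamma_r^*(\Lambda v)\ge\Lambda|v|^2/2$, and (6) forces $Dv=v/\Lambda$. $\square$

**Lemma 3.4.** Fix $M$. Let $B^r$ be the set of pairs $(x,F)$ such that $x$ is an isolated solution of index other than $\pm1$, and $n_r(F)<M$. Then $\mathbf Q(B^r)\to0$ as $r\to0$.

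*Proof.* (i) *Approximation by finite rank forms.* Let $U=\{\Gamma_r\le l\}$, and let $g$ be a further white noise. For $\tau>0$, the noise $\zeta+r\tau P_m^\perp g$ has the law of $\zeta+(\sqrt{1+r^2\tau^2}-1)P_m^\perp\zeta$. Therefore
$$\tau\,\mathbb Ew(P_m^\perp U)-l\le\mathbb E\,\Gamma_r^*(\tau P_m^\perp g)\le\tau^2w(P_m^\perp K)/2 .$$
Thus $\mathbb Ew(P_m^\perp U)\le(2l\,w(P_m^\perp K))^{1/2}$, which tends to $0$ uniformly in $r$. Likewise $\mathbb Ew(U)\le(2lW)^{1/2}$. Since $0\in U$, we also have $\operatorname{rad}P_m^\perp U\le\sqrt{2\pi}\,w(P_m^\perp U)$.

Write $P=P_m$, and define a finite rank operator $A^m$ by
$$\langle A^mu,v\rangle=\langle(\Lambda-Df(y))Pu,Pv\rangle-\sum_iG_i\big(Pv_i\otimes D\psi_i(y)Pu\big).$$
We claim that $\sup_{u,v\in U}|\beta_r(u,v)-\langle A^mu,v\rangle|$ tends to $0$ in probability if first $r\to0$ and then $m\to\infty$.

The term containing $\eta$ in (5) contributes at most $C_l\sum_i|\eta_i(y+rv)-\eta_i(y)|$, which tends to $0$ uniformly. The terms containing $\Lambda$ and $f$ contribute $o(1)+C_{l,\Lambda}\operatorname{rad}P^\perp U$. With $\chi(u)=(\psi_i(y+ru)-\psi_i(y))/r$, the remaining terms are, up to sign,
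$$G_i\big(P^\perp v_i\otimes\chi(u)\big)+G_i\big(Pv_i\otimes(\chi(u)-D\psi_i(y)u)\big)+G_i\big(Pv_i\otimes D\psi_i(y)P^\perp u\big).$$
On $U$, the map $\chi$ is $L$-Lipschitz and $\chi-D\psi_i(y)$ is $C_lr$-Lipschitz. Given $\zeta$, (G.2) bounds the expected supremum of these terms by
$$C_l\big[w(P^\perp U)(1+w(U))+r\,w(U)\big].$$
This proves the claim.

Suppose now that $\mathbf Q(B^{r_j})\ge2\theta>0$ for some $r_j\to0$. Abbreviate $\Gamma_{r_j},\beta_{r_j}$ to $\Gamma_j,\beta_j$. Choose $m_l$ large, put $A_l=A^{m_l}$, and thin the sequence $r_j$. By the claim we can arrange that, for each $j$, with probability at least $1-\theta$,

$$|\beta_j(u,v)-\langle A_lu,v\rangle|\le1/l\quad\text{whenever }1\le l\le j\text{ and }\Gamma_j(u),\Gamma_j(v)\le l. \tag{7}$$

With probability at least $\theta$, both (7) and $(y,\hat F)\in B^{r_j}$ hold for infinitely many $j$. Fix such an outcome for which $D$ exists, and keep only those $j$. We derive a contradiction.

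(ii) *The limit problem.* Let $V$ be the range of $D^{1/2}$, with the Hilbert inner product determined by $(Dh,v)=\langle h,v\rangle$ and norm $\|\cdot\|$. If $v_j\rightharpoonup v$ in $H$ and $\Gamma_j(v_j)$ is bounded, then (6) and Fenchel's inequality give
$$v\in V,\qquad\liminf\Gamma_j(v_j)\ge\|v\|^2/2 .$$
Conversely, each $v\in V$ has a *recovery sequence* $v_j\rightharpoonup v$ with $\Gamma_j(v_j)\to\|v\|^2/2$. For $v=Dh$ take $v_j=\nabla\Gamma_j^*(h)$. The general case follows by density and a diagonal argument.

Apply (7) to recovery sequences. It shows that the forms $\langle A_l\cdot,\cdot\rangle$ converge in norm on $V$ to a compact bilinear form $\beta$. It also shows that $\beta_j(u_j,v_j)\to\beta(u,v)$ whenever $u_j\rightharpoonup u$ and $v_j\rightharpoonup v$ with $\Gamma_j(u_j)$ and $\Gamma_j(v_j)$ bounded.

(iii) *The singular case.* Suppose the space of $u\in V$ with $(u,\cdot)=\beta(u,\cdot)$ is non-zero. Take $u$ in it, a recovery sequence $u_j$, and $R>2\|u\|^2$. Let $v_j$ minimize the convex function $E_j=\Gamma_j-\beta_j(u_j,\cdot)$ on $\{\Gamma_j\le R\}$.

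Along a subsequence with $\Gamma_j(v_j)=R$, we would have $\liminf E_j(v_j)\ge R-\|u\|\sqrt{2R}>0=E_j(0)$. This is impossible, so $v_j$ is eventually a global minimizer. By (ii),
$$\liminf E_j(v_j)\ge-\|u\|^2/2=\lim E_j(u_j).$$
Put $x_j=y+r_ju_j$. For large $j$ and every $x=y+r_jv\in K$, we obtain
$$\hat F(x_j)(x-x_j)+\Lambda|x-x_j|^2/2=r_j^2\big(E_j(v)-E_j(u_j)\big)\ge-r_j^2/\Lambda .$$
Replacing $x$ by $x_j+(x-x_j)/\Lambda$ shows that $x_j$ is an $r_j$-solution. Do this for $M$ vectors $u$ at mutual distance at least $5$ in $H$. Weak lower semicontinuity of the norm gives $n_{r_j}(\hat F)\ge M$ for large $j$, a contradiction.

(iv) *The non-singular case.* Otherwise, by the Fredholm alternative, the form $(\cdot,\cdot)-\beta$ is invertible on $V$. Fix $l$ so large that it stays invertible when $\beta$ is replaced by
$$\beta^\tau=(1-\tau)\beta+\tau\langle A_l\cdot,\cdot\rangle,\qquad0\le\tau\le1.$$
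Define $\beta_j^\tau$ similarly. Consider the homotopy
$$\Theta_\tau(x)=\Pi\big((1-\tau)(\Lambda x-\hat F(x))+\tau(\zeta+A_l(x-y))\big).$$
The point $y+r_ju$ is fixed by $\Theta_\tau$ exactly when $u$ minimizes $\Gamma_j-\beta^\tau_j(u,\cdot)$.

For large $j$, no such $u$ has $\Gamma_j(u)=1$. If there were such $u_j$, we could pass to limits $u_j\rightharpoonup u$ and $\tau_j\to\tau$. By (ii), $u$ would minimize $\|\cdot\|^2/2-\beta^\tau(u,\cdot)$, so $u=0$. But comparison with $0$ gives $1\le\beta_j^{\tau_j}(u_j,u_j)\to0$.

The neighbourhoods $\{y+r_ju:\Gamma_j(u)<1\}$ shrink to $y$. By (I.2), $\Theta_0$ and $\Theta_1$ have the same index on them. Now $\Theta_1$ is the composite of $x\mapsto A_l(x-y)\in H^{m_l}$ and $h\mapsto\Pi(\zeta+h)$. The composite in the other order has derivative $A_lD$ at $0$. If $h=A_lDh$, then $u=Dh$ satisfies $(u,\cdot)=\beta^1(u,\cdot)$, so $u=0$ and $h=0$. By (I.3) and (I.4), $y$ has index $\pm1$. This is again a contradiction. $\square$

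**Theorem 3.5.** Assume (H). Almost surely (2) has a finite, odd number of solutions. Each solution $x$ has index $\pm1$, and its face $\{v\in K:F(x)(v-x)=0\}$ is finite-dimensional.

*Proof.* By Lemma 3.1 and Fatou's lemma, there are infinitely many solutions with probability at most $2p$. By Lemmas 3.2 and 3.3, some solution has an infinite-dimensional face with probability at most $p$. By Lemmas 3.1, 3.2 and 3.4, some isolated solution has index other than $\pm1$ with probability at most $3p$. Since $p$ is arbitrary, these events are null. Oddness follows from (I.1). $\square$

Call $\kappa$ a *non-degenerate covariance* on a compact metric space $T$ if it is the covariance of a centred Gaussian process with continuous paths, and $|\mu|^2\equiv\iint\kappa\,d\mu\,d\mu>0$ for every non-zero signed measure $\mu$. Let $H_\kappa$ be the completion of the signed measures in this norm. Integrating the paths shows that weak\* compact sets of measures are GC-sets in $H_\kappa$.

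**Corollary 3.6.** Let $\kappa_i$ be a non-degenerate covariance on $T_i$. Let the payoffs of the $N$ players be independent centred Gaussian fields with covariance $\prod_i\kappa_i(s_i,t_i)$. Almost surely the game has a finite, odd number of mixed equilibria. Each has index $\pm1$, and at each of them every player has only finitely many pure best replies.

*Proof.* Let $K_i$ be the set of probability measures on $T_i$. Take $f=0$ and $\psi_i(x)=\bigotimes_{j\ne i}x_j/|x_j|$. Then $-F_i(x)$ is the payoff of player $i$ against the others, divided by a positive number. So (2) describes the equilibria. Point masses are linearly independent, so a finite-dimensional face contains only finitely many. $\square$

The Brownian sheet, with covariance $\prod_j\min(p_j,p_j')$ on $\prod_i[1,2]^{d_i}$, is an example. Smooth functions lie in its Cameron–Martin space, so adding them does not change null sets. The conclusion therefore holds for any smooth game perturbed by arbitrarily small independent Brownian sheets.

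**Corollary 3.7.** Let $\kappa$ be a non-degenerate covariance on $T$, and let $f:H_\kappa\to H_\kappa$ be $C^1$. Let $A$ and $q$ be independent centred Gaussian fields with covariances $\kappa\otimes\kappa$ and $\kappa$. Put
$$F(\mu)(t)=\langle f(\mu),\delta_t\rangle+\int A(t,s)\,d\mu(s)+q(t).$$
Almost surely all solutions of (1) are finitely supported, and only finitely many have mass below any given bound. Their total number is almost surely odd on the event that Karamardian's condition holds:

(K) There is an $R_0$ such that each $\mu\ge0$ of mass greater than $R_0$ admits a $\mu'\ge0$ of mass at most $R_0$ with $\int F(\mu)\,d(\mu'-\mu)<0$.

*Proof.* Divide $F$ by $(1+|\mu|^2)^{1/2}$. Apply Theorem 3.5 with $N=1$, $\psi(\mu)=(1,\mu)/(1+|\mu|^2)^{1/2}$ and $K=\{\mu\ge0:\mu(T)\le R\}$, for $R=1,2,\dots$. A solution of (1) in $K$ solves (2), and its face contains $\delta_t$ for each zero $t$ of $F(\mu)$. A solution of (2) of mass less than $R$ solves (1). Under (K), the two solution sets therefore coincide when $R>R_0$. $\square$

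## 4

We now show that isotropic noise has the opposite effect. Let $N\ge2$, $T_i=[1,2]^{d_i}$ with $d_i\ge1$, and $d=\sum d_i$. For $0<\alpha<1$, the fractional Brownian field on $\mathbf R^d$ has covariance
$$\tfrac12\big(|p|^{2\alpha}+|p'|^{2\alpha}-|p-p'|^{2\alpha}\big).$$
The case $\alpha=1/2$ is Lévy's Brownian motion.

We shall see that at each scale there are, with high probability, boundedly many candidates for an equilibrium with a given number of atoms. A perturbation of bounded Cameron–Martin norm then destroys all of them. Three more standard facts are needed; see [4] for the first two.

(G.6) If $h$ has Cameron–Martin norm $\|h\|$, then $\mathbb P(A)^2\le e^{\|h\|^2}\mathbb P(A+h)\,\mathbb P(A-h)$. This is the Cameron–Martin formula combined with the Cauchy–Schwarz inequality.

(G.7) (Feldman–Hájek) Two centred Gaussian laws with the same Cameron–Martin space are equivalent if the difference of their covariances lies in the Hilbert tensor square of that space.

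(G.8) For the fractional Brownian field, the Cameron–Martin norm of $h-h(0)$ is a constant multiple of the homogeneous Sobolev norm of $h$ of order $\alpha+d/2$. It is unchanged when $h$ is replaced by $\delta^\alpha h((\cdot-p_0)/\delta)$. On a compact set not containing $0$, the Cameron–Martin space consists of the restrictions of Sobolev functions of that order.

Fix $\gamma$ with $\max(0,2\alpha-1)<\gamma<\alpha$, and put
$$b_\delta(u)=\delta^\alpha(1+|u|/\delta)^\gamma .$$
For $R\ge1$ we have $Rb_\delta\le b_{\delta'}$, where $\delta'=R^{1/(\alpha-\gamma)}\delta$. A point $s$ of a cube $I\subset\mathbf R^n$ is a *$\delta$-peak* of a function $X$ if $X(t)-X(s)\le b_\delta(t-s)$ for all $t\in I$.

The next lemma is related to Molchan's estimates [12] and to the use of Cameron–Martin shifts in [1]. It is essential here that no factor $\delta^{-o(1)}$ is lost.

**Lemma 4.1.** For a fractional Brownian field $X$ on $\mathbf R^n$, the expected volume $v(\delta)$ of the set of $\delta$-peaks in $I$ is at most $C\delta^n$, with $C$ independent of $\delta>0$.

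*Proof.* Let $0\le\chi\le1$ be smooth, equal to $1$ for $|t|\le1/2$ and to $0$ for $|t|\ge1$. Put
$$h(t)=5\delta^\alpha\sum_{j\ge0}2^{j\gamma}\Big(1-\chi\Big(\frac{t-s}{2^j\delta}\Big)\Big).$$
By (G.8) its norm, modulo constants, is at most $C\sum_j2^{j(\gamma-\alpha)}\le C$. Also $h(s)=0$ and $h(t)\le Cb_\delta(t-s)$, while $h(t)>b_\delta(t-s)$ for $|t-s|\ge\delta$.

Suppose $s$ is a $\delta$-peak of $X$. Then all maximizers of $X-h$ on $I$ lie within $\delta$ of $s$. Moreover, $s$ is an $a\delta$-peak of $X+h$, for a constant $a>1$. For any continuous function, the points within $\delta$ of all its maximizers have volume at most $C\delta^n$. Apply (G.6), integrate over $s$, and use the Cauchy–Schwarz inequality. This gives
$$v(\delta)^2\le C\delta^nv(a\delta).$$
So $q(\delta)=v(\delta)/\delta^n$ satisfies $q(\delta)^2\le C'q(a\delta)$. Since $q\le\operatorname{vol}I$ for $\delta\ge1$, induction gives $q\le\max(C',\operatorname{vol}I)$. $\square$

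Let the payoffs $U=(U_1,\dots,U_N)$ be independent fractional Brownian fields. For each player fix disjoint closed cubes $I_{i1},\dots,I_{ik_i}\subset T_i$, and fix $0<\eta<1/\max k_i$. Constants may now depend on these choices and on $\alpha,\gamma$, but never on $\delta$.

A *profile* $\pi$ gives player $i$ one atom $t_{ia}$ in each $I_{ia}$, with weights that are at least $\eta$ and add up to $1$. Let $X_i^\pi(t)$ be his expected payoff from playing $t$ against $\pi$. Put
$$e(\pi,U)=\max_{i,a}\ \max_{t\in I_{i1}\cup\dots\cup I_{ik_i}}\big(X_i^\pi(t)-X_i^\pi(t_{ia})\big).$$
This involves $U$ only on the *blocks* $I_{1a_1}\times\dots\times I_{Na_N}$. We restrict $U$ to their union and use the supremum norm. Let $E$ be the closed set of those $U$ with $e(\pi,U)=0$ for some $\pi$. Our aim is to prove that $\mathbb P(E)=0$.

For this we may pass to an equivalent law. From now on, on each block, each $U_i$ is a fractional Brownian field plus a standard normal constant, and all these fields and constants are independent. The Cameron–Martin space is unchanged, by (G.8). The covariance changes by a smooth function on each pair of blocks. So (G.7) applies.

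Let $\varepsilon=\delta^\alpha$ with $\delta$ small. Put $k=\sum(k_i-1)$ and $D=\sum k_id_i$. Divide each $I_{ia}$ into equal subcubes of side between $\delta/2$ and $\delta$. Divide the set of weights into pieces of diameter at most $\varepsilon$ and $k$-dimensional volume at least $c\varepsilon^k$. This divides the profiles into *cells* $Q$ of volume at least $c\delta^D\varepsilon^k$. Write $Q_{ia}$ for the subcubes of $Q$. Call $Q$ *$R$-active* if it contains a $\pi$ with $e(\pi,U)\le R\varepsilon$.

We next measure the roughness of $U$ as seen from $Q$. A *box* of player $i$ is the product of any subcube $J$ of some $I_{ia}$ with subcubes $Q_{ja_j}$, $j\ne i$. Its *rank* is $m=1+\lceil\operatorname{dist}(J,Q_{ia})/\delta\rceil$. To each edge $[p,p']$ of the $n$-th dyadic subdivision of the box attach
$$Z=\frac{U_i(p)-U_i(p')}{|p-p'|^\alpha},\qquad\theta=2^{n\alpha/2}m^\gamma .$$
Each $Z$ is standard normal, and at most $C2^{dn}m^d$ edges have given $n$ and $m$. So $z(Q)=\max(1,\sup|Z|/\theta)$ is almost surely finite. Summing along dyadic chains gives

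$$|U_i(p)-U_i(p')|\le Cz(Q)\,m^\gamma\varepsilon\,(|p-p'|/\delta)^{\alpha/2} \tag{8}$$

for all $p,p'$ in a box of rank $m$.

**Lemma 4.2.** For each $\rho>0$ there is an $M$ such that, for all small $\delta$, the following holds with probability at least $1-\rho$: at most $M$ cells are $6$-active, and each of them has $z(Q)\le M$.

*Proof.* We work on an event $\|U\|_\infty\le M_0$ of probability at least $1-\rho/2$, and let constants depend on $M_0$. Suppose $Q$ is $6$-active and $z(Q)\le2z$, where $z\ge1$. By (8), *every* $\pi\in Q$ satisfies, with $R=Cz$,

$$X_i^\pi(t)-X_i^\pi(t_{ia})\le Rb_\delta(t-t_{ia})\quad\text{for all }i,a\text{ and }t\in I_{ia}, \tag{9}$$

$$|X_i^\pi(t_{ia})-X_i^\pi(t_{i1})|\le R\varepsilon\quad\text{for all }i,a. \tag{10}$$

Fix $\pi$. Because of the added constants, (10) has probability at most $(CR\varepsilon)^k$ given all the fractional fields. The increments of $X_i^\pi$ on the different $I_{ia}$ are independent. They are those of fractional Brownian fields multiplied by numbers between $\eta^N$ and $1$. By Lemma 4.1, the probability of (9), integrated over all $\pi$, is at most $CR^C\delta^D$. Dividing by the volume of a cell, we find that the expected number of $6$-active cells with $z(Q)\le2$ is at most $C$.

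If $z<z(Q)\le2z$, some edge has $z\theta<|Z|\le2z\theta$. On its block write $U_i=U'+Zh$, where $h(q)=\operatorname{Cov}(U_i(q),Z)$ and $U'$ is independent of $Z$. The covariance formula gives
$$|h(q)-h(q')|\le\begin{cases}|p-p'|^\alpha&\text{if }\alpha\le1/2,\\ C|p-p'|^{1-\alpha}|q-q'|^{2\alpha-1}&\text{if }\alpha>1/2.\end{cases}$$
Both bounds are at most $Cb_\delta(q-q')$. Replace $Z$ by an independent copy. With probability greater than $1/2$ the copy has absolute value at most $1$, and then (9) persists with $R=Cz\theta$. Hence, for fixed $\pi$,
$$\mathbb P\big((9)\text{ with }R=Cz,\ z\theta<|Z|\le2z\theta\big)\le2\,\mathbb P(|Z|>z\theta)\,\mathbb P\big((9)\text{ with }R=Cz\theta\big).$$
The expected number of $6$-active cells with $z<z(Q)\le2z$ is therefore at most
$$C\sum_{n,m}2^{dn}m^d(z\theta)^Ce^{-z^2\theta^2/2}\le Ce^{-z^2/4}.$$
Sum over $z=2,4,8,\dots$ and use Markov's inequality. $\square$

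**Theorem 4.3.** Let $N\ge2$ and $0<\alpha<1$. Let $u_1,\dots,u_N$ be $C^\infty$ functions on $\prod_i[1,2]^{d_i}$, let $U_1,\dots,U_N$ be independent fractional Brownian fields of index $\alpha$, and let $\sigma>0$. Almost surely the game with payoffs $u_i+\sigma U_i$ has no equilibrium in which all players use finitely many strategies.

*Proof.* By (G.8) we may take $u_i=0$ and $\sigma=1$. A finitely supported equilibrium is a profile with $e=0$ for some rational choice of the cubes and of $\eta$. So it suffices to show that $\mathbb P(E)=0$. Take $\rho$ and $M$ as in Lemma 4.2.

Let $\mathcal C$ be a set of at most $M$ cells. For $Q\in\mathcal C$, let $0\le\chi_Q\le1$ be a fixed smooth bump, translated and scaled by $\delta$, that equals $1$ on $Q_{11}\times\dots\times Q_{N1}$. Let $p_1,p_2$ denote the first coordinates of the strategies of players 1 and 2. On the block $I_{11}\times\dots\times I_{N1}$ put
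$$h_1(p)=-h_2(p)=\varepsilon\Big(1-\prod_{Q\in\mathcal C}(1-\chi_Q(p))\Big)\cos\frac{n(p_1-p_2)}\delta ,$$
where $n$ is a large constant to be chosen. Extend this by zero to the other blocks and players, and call the result $h_{\mathcal C}$. Its supremum norm is at most $\varepsilon$, so adding it changes $e$ by at most $2\varepsilon$. By (G.8), its Cameron–Martin norm is at most $C_{M,n}$, whatever $\delta$ is.

Let $A_{\mathcal C}$ be the set of $U\in E$ that satisfy the conclusion of Lemma 4.2 and whose set of $2$-active cells is $\mathcal C$. We claim that $U\pm h_{\mathcal C}\notin E$ for $U\in A_{\mathcal C}$.

Indeed, a profile with $e(\pi,U\pm h_{\mathcal C})=0$ lies in some $Q\in\mathcal C$. At $(t_{11},\dots,t_{N1})$ the added term is non-positive for one of the players $i=1,2$. By moving $t_{i1}$ a distance at most $C\delta/n$ inside $Q_{i1}$, he can make that term equal to $\varepsilon$. By (8), this raises $X_i^\pi$ by at least
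$$\eta^N\varepsilon-CMn^{-\alpha/2}\varepsilon .$$
Fix $n$, independently of $\delta$, so that this is positive. The claim follows.

Thus all the sets $A_{\mathcal C}\pm h_{\mathcal C}$ lie in
$$E_\varepsilon=\{V:0<\operatorname{dist}(V,E)\le\varepsilon\}.$$
They also have bounded overlap. If $V=U\pm h_{\mathcal C}$ with $U\in A_{\mathcal C}$, the cells of $\mathcal C$ are $4$-active for $V$. The $4$-active cells of $V$ are $6$-active for $U$, so there are at most $M$ of them. Hence a given $V$ arises from at most $2^M$ sets $\mathcal C$. By (G.6),
$$\mathbb P(E)-\rho\le\sum_{\mathcal C}\mathbb P(A_{\mathcal C})\le C_{M,n}\sum_{\mathcal C,\pm}\mathbb P(A_{\mathcal C}\pm h_{\mathcal C})\le2^{M+1}C_{M,n}\,\mathbb P(E_\varepsilon).$$
As $\delta\to0$, the sets $E_\varepsilon$ decrease to the empty set. So $\mathbb P(E)\le\rho$, and $\rho$ is arbitrary. $\square$

**Remark 4.4.** The same cosine, without the bumps, shows that $E$ is nowhere dense. So a residual set of continuous games on these cubes has no finitely supported equilibrium. In particular, "almost surely" in Corollary 3.6 cannot be replaced by the category notion of genericity used in [14].

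Both proofs use the independence of the players' payoffs, so neither covers zero-sum games. We have not determined whether the number of equilibria in Theorem 4.3 is finite.

## References

[1] F. Aurzada and S. Dereich, "Universality of the asymptotics of the one-sided exit problem for integrated processes", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49 (2013) 236–251.

[2] J.-M. Azaïs and M. Wschebor, *Level sets and extrema of random processes and fields* (Wiley, Hoboken, 2009).

[3] P. Bich and J. Fixary, "Oddness of the number of Nash equilibria: the case of polynomial payoff functions", *Games and Economic Behavior* 145 (2024) 510–525.

[4] V.I. Bogachev, *Gaussian measures* (American Mathematical Society, Providence, 1998).

[5] P. Dubey, "Inefficiency of Nash equilibria", *Mathematics of Operations Research* 11 (1986) 1–8.

[6] I.L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points", *Proceedings of the American Mathematical Society* 3 (1952) 170–174.

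[7] I. Glicksberg and O. Gross, "Notes on games over the square", in: *Contributions to the theory of games II* (Princeton University Press, Princeton, 1953).

[8] A. Granas and J. Dugundji, *Fixed point theory* (Springer, New York, 2003).

[9] J.C. Harsanyi, "Oddness of the number of equilibrium points: a new proof", *International Journal of Game Theory* 2 (1973) 235–250.

[10] M. Ledoux and M. Talagrand, *Probability in Banach spaces* (Springer, Berlin, 1991).

[11] P. McMullen, "Inequalities between intrinsic volumes", *Monatshefte für Mathematik* 111 (1991) 47–53.

[12] G.M. Molchan, "Maximum of a fractional Brownian motion: probabilities of small values", *Communications in Mathematical Physics* 205 (1999) 97–111.

[13] S.M. Robinson, "Normal maps induced by linear transformations", *Mathematics of Operations Research* 17 (1992) 691–714.

[14] R. Saigal and C. Simon, "Generic properties of the complementarity problem", *Mathematical Programming* 4 (1973) 324–335.

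[15] S. Smale, "An infinite dimensional version of Sard's theorem", *American Journal of Mathematics* 87 (1965) 861–866.

[16] N.D. Stein, A. Ozdaglar and P.A. Parrilo, "Separable and low-rank continuous games", *International Journal of Game Theory* 37 (2008) 475–504.

[17] B.S. Tsirel'son, "A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location I, II, III", *Theory of Probability and its Applications* 27 (1983) 411–418; 30 (1986) 820–828; 31 (1986) 470–483.

[18] R. Wilson, "Computing equilibria of N-person games", *SIAM Journal on Applied Mathematics* 21 (1971) 80–87.
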